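# Elementary Proofs of the Kernel Theorems for PDE-based Group Equivariant CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two theorems behind the PDE-G-CNNs of Smets, Portegies, Bekkers and Duits.

The first theorem encloses an approximate fractional diffusion kernel between exact kernels. As printed it fails on the Heisenberg group. We prove that it holds exactly when the logarithmic metric estimate is at most a constant times the distance. This includes every invariant metric on the space of positions and orientations.

The second theorem solves dilation and erosion by morphological convolution. We prove it in full, at every point and without its growth hypothesis.

## 1 Introduction

In this article we reprove Theorems 5.17 and 5.21 of Smets et al. [1] (arXiv numbering). In [1] the difficult part of each proof is imported. The diffusion theorem rests on the two-sided Gaussian bounds of Maheux [2]. The morphological theorem rests on the Hamilton-Jacobi theory of Balogh et al. [3], together with a Poincaré inequality from [2]. We use neither these results nor the lemmas of [1].

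Our approach is to base each theorem on one elementary inequality. For diffusion it is

$$K_t(p,q)\ \ge\ \varphi(t)+\tfrac12\varphi'(t)\,d(p,q)^2,\qquad \varphi(t):=K_t(p,p).$$

It follows from homogeneity in a few lines, and it takes over the role of the Sobolev, Poincaré and Harnack inequalities. For dilation and erosion it is Young's inequality. Combined with the concavity of an infimum of affine functions, it removes the need to analyze minimizers.

### 1.1 Structure of the Article

Section 2 explains the correction to the diffusion theorem and credits earlier work. Section 3 fixes notation and works out the examples. Section 4 proves the two theorems, independently of each other, and Section 5 concludes.

## 2 Context

### 2.1 The Need for a Correction

Lemma 5.7 of [1] bounds the logarithmic estimate by a multiple of the distance on compact sets. The proof of the diffusion theorem then uses this bound on the whole space, where both the bound and the theorem can fail. The printed statement therefore cannot be proved. We prove its conclusion in every case in which it is true, and we characterize those cases.

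### 2.2 Related Work

**Gaussian bounds.** These bounds are classical. The general route to them passes through Poincaré and parabolic Harnack inequalities [4]. On groups, Saloff-Coste [5] passes from Gaussian upper bounds to pointwise gradient bounds, and from there to lower bounds.

The work closest to ours is that of Judge and Lyons [6], who obtain on-diagonal upper bounds from a spectral embedding into $L^2$. Our Lemma 4.1 carries their computation over from spectral projections to the heat kernel itself, where it also yields the lower bounds. We combine it with Nash's differential inequality [7], a test function in the manner of [8], and the usual chaining argument.

**Off-diagonal decay.** The weighted $L^2$ norm we use goes back to Aronson [9], and the closing Cauchy-Schwarz step is Grigor'yan's [10]. In [10] the norm is controlled by an iteration. Other routes use the Phragmén-Lindelöf theorem [11] or comparisons across annuli [12]. Here a single integration suffices. The passage to fractional diffusion is the one in [1].

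**Hopf-Lax formulas.** The pointwise equation in geodesic spaces is due to Gozlan, Roberto and Samson [13] and to Ambrosio, Gigli and Savaré [14]. They prove semicontinuity properties of the minimizers, and then compute the time derivative and the slope separately in terms of the farthest minimizer. We skip all three steps.

The ingredients of our shortcut are known. Lemma 4.6(ii) is the duality formula for the slope [15, Lemma 3.1.5], whose two inequalities also appear in [3]. Semiconcavity in time is noted in [14], and the proof of the semigroup law is the standard one.

## 3 Groups & Homogeneous Spaces

### 3.1 The General Case

Let $G$ be a connected Lie group and $H$ a compact connected subgroup. Write $\pi:G\to M:=G/H$ for the quotient map and $p_0:=H$. Fix a $G$-invariant Riemannian metric on $M$, with distance $d$ and measure $\mu$. A homogeneous manifold is complete, so closed balls are compact and minimizing geodesics exist. We abbreviate

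$$|p|:=d(p_0,p),\qquad v(t):=\mu\big(B(p_0,\sqrt t)\big).$$

**Definition 3.1 (Polynomial growth).** $G$ has polynomial growth if, for some $\delta>0$, the volume $\mu(B(p_0,r))$ is comparable to $r^\delta$ for $r\ge1$.

In [1] this is phrased with the Haar measure of the balls $\pi^{-1}B(p_0,r)$ in $G$, which is the same quantity up to a constant factor. For $r\le 1$ the volume is comparable to $r^{\dim M}$. Polynomial growth thus provides $A,N\ge1$ with

$$v(t)\le A\,(t/s)^N\,v(s)\qquad(0<s\le t).\tag{1}$$

**Definition 3.2 (Logarithmic metric estimate).** We set $\rho(p):=\inf_{g\in p}\|\pi_*\log g\|$.

Following [1], $\log$ is the inverse of $\exp$ when $\exp$ is a diffeomorphism, and on $SE(n)$ it is a branch with rotation angles at most $\pi$. The curve $s\mapsto\exp(sw)p_0$ has constant speed $\|\pi_*w\|$, so

$$|p|\le\rho(p),\qquad \rho(p_0)=0.\tag{2}$$

Section 4 uses no other property of $\rho$.

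### 3.2 Examples: Positions and Orientations, and the Heisenberg Group

**Proposition 3.3 (Comparing $\rho$ with the distance).** The ratio $\rho(p)/|p|$, for $p\neq p_0$, is

1. bounded on $\mathbb M_n=SE(n)/SO(n-1)$, for every invariant metric;
2. bounded on bounded sets, whenever $\exp$ is a diffeomorphism;
3. unbounded on the Heisenberg group.

*Proof.* (1) Any two invariant metrics are uniformly comparable, so we may take the product metric on $\mathbb M_n=\mathbb R^n\times S^{n-1}$. Let $p_0=(0,\omega_0)$ and $p=(x,\omega)$. Let $R$ be a planar rotation taking $\omega_0$ to $\omega$ through their angle $\theta\in[0,\pi]$. Then $|p|^2=\|x\|^2+\theta^2$, and $\log(x,R)=(w,\Omega)$ with $x=\int_0^1e^{s\Omega}w\,ds$.

This integral operator scales lengths in the plane of rotation by $\sin(\theta/2)/(\theta/2)\ge2/\pi$, and it fixes the orthogonal complement. Hence $\rho(p)^2\le\|w\|^2+\theta^2\le(\pi/2)^2|p|^2$.

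(2) The map $\pi\circ\exp$ is a surjective submersion. Near each point it has a smooth right inverse $\sigma$, and near $p_0$ we can take $\sigma(p_0)=0$. Since $\rho\le\|\pi_*\sigma\|$, the ratio is locally bounded.

(3) Take $H=\{e\}$ and an orthonormal basis with $[X_1,X_2]=X_3$ central. The point

$$p=\exp(r^2X_3)=\exp(rX_1)\exp(rX_2)\exp(-rX_1)\exp(-rX_2)$$

has $\rho(p)=r^2$ and $|p|\le4r$. ∎

Finer distance estimates on $\mathbb M_2$ can be found in [16].

## 4 PDE Solver

### 4.1 Fractional Diffusion

In this subsection $G$ has polynomial growth. We write $\lesssim$ for an inequality up to a constant independent of times and points.

We use only the basic properties of $P_t=e^{t\Delta}$ on a complete connected manifold [17]. It is a self-adjoint contraction semigroup on $L^2$. Its kernel $K_t(p,q)$ is smooth, positive, symmetric and invariant under isometries, and has integral at most $1$ in $q$. The map $p\mapsto K_t(p,\cdot)$ is smooth into $L^2$.

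By homogeneity $\varphi(t):=K_t(p,p)$ does not depend on $p$. Since $\varphi(t+2s)=\langle P_tK_s(p,\cdot),K_s(p,\cdot)\rangle$, the spectral theorem shows that $\varphi$ is non-increasing and convex. Cauchy-Schwarz gives $K_t\le\varphi(t)$, and so

$$\langle P_tf,f\rangle\le\varphi(t)\,\|f\|_1^2.\tag{3}$$

**Lemma 4.1 (Key inequality).** For all $p,q\in M$ and $t>0$,
$$K_t(p,q)\ge\varphi(t)+\tfrac12\varphi'(t)\,d(p,q)^2.$$

*Proof.* Put $F(p):=K_{t/2}(p,\cdot)\in L^2$, so that $\langle F(p),F(q)\rangle=K_t(p,q)$. Applying $\Delta$ in $p$ and then setting $q=p$ gives $\langle\Delta F,F\rangle=\varphi'(t)$. The function $\|F\|_2^2=\varphi(t)$ is constant on $M$, so in an orthonormal frame $(e_i)$

$$0=\tfrac12\Delta\|F\|_2^2=\sum_i\|e_iF\|_2^2+\varphi'(t).$$

Thus $F$ is Lipschitz with constant $\sqrt{-\varphi'(t)}$, and

$$2\varphi(t)-2K_t(p,q)=\|F(p)-F(q)\|_2^2\le-\varphi'(t)\,d(p,q)^2.\qquad∎$$

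**Lemma 4.2 (The diagonal).** We have $1/v(t)\lesssim\varphi(t)\lesssim1/v(t)$.

*Proof.* Averaging Lemma 4.1 over $q\in B(p,\sqrt s)$ gives

$$1/v(s)\ge\varphi(t)+\tfrac12s\,\varphi'(t)\qquad(s,t>0).\tag{4}$$

Fix $T$ and put $y(t):=v(T)\varphi(t)/(2A)$. We claim that $y(T)\le N^N$. We may assume $y(T)>1$, so that $s(t):=T\,y(t)^{-1/N}\le T$ on $(0,T]$. By (1) we have $1/v(s(t))\le\varphi(t)/2$. Then (4) gives $s\varphi'\le-\varphi$, which says $s'\ge1/N$. Hence $s(T)\ge T/N$, which is the claim.

For the lower bound put $f:=(2\sqrt s-|\cdot|)_+$ and $a:=4^NA$, so that $v(4s)\le a\,v(s)$. By (3) and $e^{-x}\ge1-x$,

$$4s\,a^2v(s)^2\,\varphi(t)\ \ge\ \langle P_tf,f\rangle\ \ge\ \|f\|_2^2-t\|\nabla f\|_2^2\ \ge\ (s-at)\,v(s).$$

Take $s=2at$ and use (1). ∎

To leave the diagonal we introduce $\Gamma_t(r):=e^{-r^2/(4t)}/v(t)$.

**Lemma 4.3 (Gaussian bounds).** There is a $c\in(0,1]$ such that
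$$\Gamma_{ct}(d(p,q))\lesssim K_t(p,q)\lesssim\Gamma_{2t}(d(p,q)).$$

*Proof. Lower bound.* Convexity, Lemma 4.2 and (1) give $-t\varphi'(t)\le2\varphi(t/2)\lesssim\varphi(t)$. By Lemma 4.1 there is then a $b\in(0,1]$ such that, for all $\tau>0$, we have $K_\tau\ge\varphi(\tau)/2$ at distances up to $3\sqrt{b\tau}$. By Lemma 4.2 and (1) there is also a $\gamma\in(0,1)$ with $\varphi(\tau)v(b\tau)/2\ge\gamma$ for all $\tau$.

Let $m:=\lfloor d(p,q)^2/(bt)\rfloor+1$ and $\tau:=t/m$. Cut a minimizing geodesic from $p$ to $q$ into $m$ equal pieces, each of length at most $\sqrt{b\tau}$. In the $m$-fold semigroup identity, integrate only over the balls of radius $\sqrt{b\tau}$ around the division points. This gives

$$K_t(p,q)\ \ge\ \big(\varphi(\tau)/2\big)^m\,v(b\tau)^{m-1}\ \ge\ \tfrac12\varphi(t)\,\gamma^{\,d(p,q)^2/(bt)}.$$

By Lemma 4.2 and (1) this is the lower bound.

*Upper bound.* Fix $p$, $R>0$ and $0<\varepsilon<t$. Let $f:=\mathbf 1_{B(p,\sqrt\varepsilon)}/v(\varepsilon)$, and for $s\in[\varepsilon,t]$ put

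$$u:=P_{s-\varepsilon}f,\qquad \xi:=\frac{\min(d(p,\cdot),R)^2}{4s},\qquad J(s):=\int u^2e^\xi\,d\mu.$$

We have $\|u\|_2^2\lesssim1/v(s)$. For $s\le2\varepsilon$ this follows from $\|u\|_2\le\|f\|_2$, and otherwise from (3) and Lemma 4.2.

The function $\xi$ is bounded and Lipschitz, with $\|\nabla\xi\|^2\le\xi/s=-\partial_s\xi$. Integrating by parts and completing the square,

$$J'=\int\Big(-2\|\nabla u\|^2-2u\,\nabla u\cdot\nabla\xi-\frac{\xi}{s}u^2\Big)e^\xi\,d\mu\ \le\ -\frac1{2s}\int\xi\,u^2e^\xi\,d\mu.$$

Because $x\mapsto(N+1-x/2)e^x$ is bounded above, this and (1) yield

$$(s^{N+1}J)'\le s^N\int\Big(N+1-\frac\xi2\Big)e^\xi u^2\,d\mu\ \lesssim\ \frac{s^N}{v(s)}\ \lesssim\ \frac{t^N}{v(t)}.$$

At the initial time, $\varepsilon^{N+1}J(\varepsilon)\le e^{1/4}\varepsilon^{N+1}/v(\varepsilon)\lesssim t^{N+1}/v(t)$. Integrating over $[\varepsilon,t]$ therefore gives $J(t)\lesssim1/v(t)$, uniformly in $R$ and $\varepsilon$. Letting $R\to\infty$ and $\varepsilon\to0$, Fatou's lemma gives

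$$\int K_t(p,z)^2\,e^{d(p,z)^2/(4t)}\,d\mu(z)\lesssim1/v(t).$$

Finally, $d(p,q)^2\le2d(p,z)^2+2d(z,q)^2$. The semigroup identity and Cauchy-Schwarz thus give $K_{2t}(p,q)\,e^{d(p,q)^2/(16t)}\lesssim1/v(t)$. Replace $t$ by $t/2$ and use (1). ∎

For $\alpha\in(0,1]$ let $Z>0$ be the stable random variable with $\mathbb E\,e^{-rZ}=e^{-r^\alpha}$, so that $Z=1$ when $\alpha=1$. For $\alpha<1$ the function $q_{t,\alpha}$ of [1] is the density of $t^{1/\alpha}Z$. The exact and approximate kernels of [1] are therefore

$$K^\alpha_t(p)=\mathbb E\,K_{t^{1/\alpha}Z}(p_0,p),\qquad K^{\alpha,\mathrm{appr}}_t(p)=\mathbb E\,\Gamma_{t^{1/\alpha}Z}(\rho(p)).$$

**Theorem 4.4 (Enclosure of the diffusion kernel).** Let $G$ have polynomial growth, let $\alpha\in(0,1]$ and let $S\subset M$. The following are equivalent.

(a) There is a $\kappa\ge1$ with $\rho(p)\le\kappa|p|$ for all $p\in S$.

(b) There are $C\ge1$, $D_1\in(0,1)$ and $D_2>D_1$ such that for all $t>0$ and $p\in S$

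$$\frac1C\,K^\alpha_{D_1^\alpha t}(p)\le K_t^{\alpha,\mathrm{appr}}(p)\le C\,K^\alpha_{D_2^\alpha t}(p).$$

*Proof.* Assume (a). Lemma 4.3, (1) and (2) give

$$K_{\tau/(2\kappa^2)}(p_0,p)\lesssim\Gamma_{\tau/\kappa^2}(|p|)\lesssim\Gamma_\tau(\rho(p))\le\Gamma_\tau(|p|)\lesssim K_{\tau/c}(p_0,p).$$

Substitute $\tau=t^{1/\alpha}Z$ and take expectations. This is (b), with $D_1=1/(2\kappa^2)$ and $D_2=1/c$.

Assume (b). For $p\in S\setminus\{p_0\}$ put $\lambda:=\rho(p)/|p|\ge1$. Take the left inequality at $t=|p|^{2\alpha}$ and multiply it by $v(|p|^2)$. Lemma 4.3 and (1) turn it into

$$\mathbb E\big[(1+Z)^{-N}e^{-1/(4cD_1Z)}\big]\ \lesssim\ \mathbb E\big[(1+1/Z)^Ne^{-\lambda^2/(4Z)}\big].$$

The left side is a positive constant. The right side tends to $0$ as $\lambda\to\infty$, by bounded convergence. So $\lambda$ is bounded. ∎

By Proposition 3.3, the enclosure holds on all of $\mathbb M_n$. It also holds on bounded sets, for all times, whenever $\exp$ is a diffeomorphism. It fails for every $\alpha$ on the whole Heisenberg group. That group meets all the hypotheses of [1], since it has polynomial growth with $\delta=4$ and its exponential map is a diffeomorphism.

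**Remark 4.5 (Normalization).** We used the factor $1/v(t)$, as the proof in [1] does. If (a) holds on $M$, then $\int e^{-\rho^2/(4t)}d\mu$ is comparable to $v(t)$. For the lower bound integrate over $B(p_0,\sqrt t)$, and for the upper bound integrate (b) with $\alpha=1$. So the enclosure also holds with the $L^1$ normalization.

### 4.2 Dilation and Erosion

Here we assume nothing about growth. Let $\alpha\in(\frac12,1]$ and put

$$\mathcal H(\lambda):=\lambda^{2\alpha},\qquad\beta:=\frac{2\alpha}{2\alpha-1},\qquad L_t(r):=\frac{2\alpha-1}{(2\alpha)^\beta}\,t^{1-\beta}r^\beta.$$

For $\lambda,r\ge0$ and $t>0$, Young's inequality reads

$$\lambda r\le L_t(r)+t\,\mathcal H(\lambda),\qquad\text{with equality when } r=t\,\mathcal H'(\lambda).\tag{5}$$

The morphological kernel of [1] is $k^\alpha_t(p):=L_t(|p|)$. By invariance of $d$, morphological convolution with it is

$$Q_tf(p):=(k_t^\alpha\,\square_G\,f)(p)=\inf_{q\in M}\big\{L_t(d(p,q))+f(q)\big\}.$$

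The kernel $k^\alpha_0$ is $0$ at $p_0$ and $\infty$ elsewhere, so $Q_0$ is the identity. The descending and ascending slopes are

$$|\nabla^-f|(p):=\limsup_{q\to p}\frac{(f(p)-f(q))_+}{d(p,q)},\qquad|\nabla^+f|:=|\nabla^-(-f)|.$$

Both equal $\|\nabla f\|$ wherever $f$ is differentiable.

**Lemma 4.6 (Reading slopes from $Q_h$).** Let $f:M\to\mathbb R$.

(i) For $\lambda>0$, $f$ is $\lambda$-Lipschitz if and only if $f-Q_hf\le h\mathcal H(\lambda)$ for all $h>0$.

(ii) If $f$ is Lipschitz, then $\limsup_{h\downarrow0}\,(f-Q_hf)(p)/h=\mathcal H(|\nabla^-f|(p))$.

*Proof.* Write $r=d(p,q)$. The inequality $(f-Q_hf)(p)\le h\mathcal H(\lambda)$ means that for all $q\ne p$

$$f(p)-f(q)\le L_h(r)+h\mathcal H(\lambda).\tag{6}$$

By (5), the bound $f(p)-f(q)\le\lambda r$ implies (6) for every $h$, and it follows from (6) for $h=r/\mathcal H'(\lambda)$. This proves (i).

Call the upper limit in (ii) $\ell$, and note that $\ell\ge0$. If $\mathcal H(\lambda)>\ell$, then (6) holds for all small $h$. So $f(p)-f(q)\le\lambda r$ for all small $r$, and $|\nabla^-f|(p)\le\lambda$.

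Conversely, let $\lambda>|\nabla^-f|(p)$. Then there is an $r_0>0$ such that (6) holds for all $h$ when $r\le r_0$. For $r>r_0$ it holds once $h$ is small, because then $L_h(r)/r\ge L_h(r_0)/r_0\ge\operatorname{Lip}f$. So $\ell\le\mathcal H(\lambda)$. ∎

**Theorem 4.7 (Solution of erosion and dilation).** We have $k^\alpha_t\,\square_G\,k^\alpha_s=k^\alpha_{t+s}$ for all $s,t\ge0$. If $U$ is Lipschitz, then the erosion $W=Q_tU$ and the dilation $W=-Q_t(-U)$ are Lipschitz on $M\times[0,\infty)$ and equal $U$ at $t=0$. At every $p$ and every $t>0$ their right time derivatives satisfy, respectively,

$$\partial_t^+W=-|\nabla^-W|^{2\alpha},\qquad\partial_t^+W=+|\nabla^+W|^{2\alpha}.$$

For each $p$ the time derivative is two-sided at all but countably many $t$. For each $t>0$ it is two-sided, and both slopes equal $\|\nabla W\|$, at almost every $p$.

*Proof.* Changing the sign of $U$ exchanges the two cases, so we treat $W_t:=Q_tU$.

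*Semigroup.* By (5), $L_t(r)=\max_{\lambda\ge0}(\lambda r-t\mathcal H(\lambda))$. The triangle inequality then gives

$$L_{t+s}(d(p,z))\le L_t(d(p,q))+L_s(d(q,z)).$$

Equality holds when $q$ divides a minimizing geodesic from $p$ to $z$ in the ratio $t:s$. Hence $Q_tQ_s=Q_{t+s}$. Applying this to $k_0^\alpha$ gives the identity for the kernels.

*Lipschitz continuity.* If $U$ is $\lambda$-Lipschitz, Lemma 4.6(i) gives $U-h\mathcal H(\lambda)\le Q_hU\le U$. Applying the monotone operator $Q_t$ we find

$$W_t-h\mathcal H(\lambda)\le Q_hW_t=W_{t+h}\le W_t.$$

So $W$ is Lipschitz in $t$, and by Lemma 4.6(i) it is $\lambda$-Lipschitz in $p$.

*The equation.* For fixed $p$, $W_t(p)$ is an infimum of affine functions of $t^{1-\beta}$, and so is concave in that variable. Hence $\partial_t^\pm W$ exist for all $t>0$, satisfy $\partial_t^+W\le\partial_t^-W$, and agree off a countable set. The upper limit in Lemma 4.6(ii) for $f=W_t$ is therefore the limit $-\partial_t^+W$, which is the equation.

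*Almost every $p$.* From $W_t=Q_hW_{t-h}$ we get $W_{t-h}\ge-Q_h(-W_t)$. Lemma 4.6(ii) for $f=-W_t$ then gives the first inequality in

$$\mathcal H(|\nabla^+W|)\le-\partial_t^-W\le-\partial_t^+W=\mathcal H(|\nabla^-W|).$$

The two ends agree wherever $W_t$ is differentiable, which is almost everywhere by Rademacher's theorem. ∎

**Remark 4.8 (Solution concept).** In [1], "solution" refers to the properties listed in [3, Theorem 2.1] (Theorem 2.5 in the arXiv version). The theorem and its proof supply all of them except that the infimum is attained. That is immediate, since $\beta>1$, $U$ is Lipschitz and closed balls are compact.

For dilation the pointwise statement has to use the ascending slope. On $\mathbb R$, the initial condition $U(x)=|x|$ evolves to $|x|+t$, whose descending slope at $0$ vanishes.

## 5 Conclusion

The morphological theorem of [1] follows from Young's inequality and concavity, with no assumption on volume growth. The diffusion theorem follows from Lemma 4.1 and one weighted energy estimate. It holds precisely where $\rho$ is comparable to the distance, and in particular on all the spaces $\mathbb M_n$ used for roto-translation equivariant networks.
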